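# AVERAGE CASE THRESHOLDING WITH GAUSSIAN COEFFICIENTS: AN ASYMPTOTICALLY EXACT FAILURE PROBABILITY FOR EVERY DICTIONARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study support recovery by thresholding for noiseless signals with $s\ge2$ independent standard Gaussian coefficients on a uniformly random support. The dictionary has $m\ge 2s$ unit atoms in $\mathbb R^d$. Golbabaee and Vandergheynst bounded the failure probability from above by means of an average coherence. We replace their bound by an expression that is never larger and that equals the failure probability up to a relative error $O(\ln^4 s/s)$. This holds uniformly over all such dictionaries, with no incoherence assumption, and the error is optimal up to the logarithmic factor. We then show that, for fixed $k$ and $2d\le m\le d^k$, the smallest failure probability that a dictionary can achieve is of order $\min\{1,\sqrt{s^3\ln s/d}\}$.

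***Index Terms*** — Sparse representation, redundant dictionary, thresholding, average coherence, Gaussian width

## 1. INTRODUCTION

A signal is $s$-sparse in a dictionary $\Phi=(\varphi_1,\dots,\varphi_m)\in\mathbb R^{d\times m}$ if

$$y=\Phi x=\Phi_\Lambda x_\Lambda,\qquad |\Lambda|=s. \tag{1}$$

The cheapest way to look for $\Lambda$ is thresholding, which keeps the $s$ atoms most correlated with $y$. Its worst case guarantees are empty when coefficients can be arbitrarily small, so it is natural to ask how often it fails on random signals.

For a uniform support and Gaussian coefficients, Golbabaee and Vandergheynst [1] introduced the average coherence

$$\rho^2=\mathbb E\,\beta(\Lambda),\qquad \beta(\Lambda)=\max_{j\notin\Lambda}\sum_{i\in\Lambda}\langle\varphi_i,\varphi_j\rangle^2 .$$

They proved that the failure probability satisfies

$$P_f\le s\,(1-2Q(\gamma))+2(m-s)\,Q(\gamma/\rho), \tag{2}$$

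where $Q$ is the standard Gaussian tail and $\gamma>0$ is an optimized threshold. Taking $\rho^2$ proportional to $s/d$, they arrived at the sufficient scaling $s^3\lesssim d/\ln m$. This leaves open how large $P_f$ really is, and whether a well chosen dictionary can do better.

Our main theorem determines $P_f$ up to a factor $1+O(\ln^4s/s)$ for every dictionary with unit atoms and all $2\le s\le m/2$. The error is relative, so the result remains informative however small $P_f$ is. For $m\ge2d$ we deduce that thresholding fails with probability tending to one in every dictionary when $s^3\ln s/d\to\infty$. When $m$ is also polynomial in $d$, we construct dictionaries whose failure probability is optimal up to a constant factor.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 contains the main theorem and its proof. Section 5 treats examples and optimal dictionaries, and Section 6 lists what remains open.

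## 2. SIGNAL MODEL AND RECOVERY ALGORITHM

Throughout, the atoms are real unit vectors and $2\le s\le m/2$. The vector $x$ consists of $s$ *terms*. Their positions are drawn uniformly without replacement and form $\Lambda$. Their amplitudes are independent standard Gaussians, independent of the positions.

Put $H=\Phi^*\Phi-\mathrm{Id}$, so that the correlations are $z=\Phi^*y=x+Hx$. On vectors supported in $\Lambda$, define the seminorm

$$N(v)=\max_{j\notin\Lambda}|(Hv)_j|,$$

and let $M=N(x)$ be the largest correlation with a wrong atom. Then

$$P_f=P\Big(\min_{i\in\Lambda}|z_i|\le M\Big). \tag{3}$$

We count ties as failures. They have probability zero unless two atoms agree up to sign.

The letters $c,C$ denote positive absolute constants that may change from line to line. Write $\kappa=\sqrt{2/\pi}$ and, for $t\ge0$,

$$q(t)=2Q(t),\qquad g(t)=1-q(t)^s .$$

Thus $g$ is the distribution function of the smallest of $s$ independent Gaussian moduli. Both $q$ and $-\ln q$ are convex, and $q'(0)=-\kappa$. Hence $g$ is concave and

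$$q(t)\le e^{-\kappa t},\qquad g'(t)\le s\,e^{-\kappa st/2},\qquad c\min\{1,st\}\le g(t)\le\min\{1,st\}. \tag{4}$$

## 3. PRIOR ART

The closest work is [1], whose model we keep. It builds on the analysis of random signs in [2] and of multichannel Gaussian coefficients in [3].

Later guarantees cover Gaussian random matrices [4], deterministic incoherent matrices with uniform supports [5], and non-uniform supports [6]. For noiseless thresholding these are sufficient conditions, expressed through the relative size of the smallest coefficient. Genovese, Jin and Wasserman [7] treat a fixed matrix with random coefficients, but their recovery theorem keeps the amplitudes away from zero.

Converse results are known in neighbouring settings. Gao and Stoev [8] obtain sharp boundaries for a sparse vector observed in additive noise. Garg, Kleinberg and Peng [9] bound the dimension needed by any dictionary for a linear readout that is accurate on all bounded sparse vectors. We know of no earlier asymptotic formula for (3), or matching lower bound on it, that holds for arbitrary dictionaries.

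The proof of (2) separates the two sides of (3) by a threshold and applies union bounds. We show instead that the left side of (3) can be replaced by an independent variable with distribution function $g$. We use several classical tools: the memoryless representation of order statistics [10], the contraction principle and Slepian's lemma [11], and Hoeffding's results on sampling without replacement [12]. We also need the following theorem of Latała and Oleszkiewicz.

**S-inequality [13].** *Let $\mu$ be a centered Gaussian measure, $A$ a closed symmetric convex set, and $S$ a symmetric strip with $\mu(A)=\mu(S)$. Then $\mu(tA)\le\mu(tS)$ for $0\le t\le1$, and $\mu(tA)\ge\mu(tS)$ for $t\ge1$.*

In Section 5, the lower bound combines a trace estimate in the spirit of Welch [14] with the greedy selection of Dvoretzky and Rogers [15]. The construction uses DeVore's matrices [16] as blocks.

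## 4. MAIN RESULTS

The following quantities take the place of the average coherence. Let $x^{(i)}$ denote $x$ with its $i$-th entry set to zero.

**Definition 1** *Let $\iota$ be uniform in $\Lambda$ and independent of the amplitudes. The* leave-one-out interference *is $W=N(x^{(\iota)})$, and the* width *of the support is $w=\mathbb E[M\mid\Lambda]$. We set*

$$\Psi=\mathbb E\big[1-(2Q(W))^s\big],\qquad \Omega=\mathbb E\min\{1,sw\}. \tag{5}$$

Like $\rho$, these involve only inner products between an atom in the support and an atom outside it. With $b=\max_{i\in\Lambda,\,j\notin\Lambda}|H_{ij}|$, the usual bounds on a Gaussian maximum give

$$\kappa b\le\kappa\sqrt\beta\le w\le\sqrt{2\beta\ln(2m)}. \tag{6}$$

**Theorem 2** *For every real dictionary with unit atoms and all $2\le s\le m/2$,*

$$|P_f-\Psi|\le C\,\frac{\ln^4 s}{s}\,\Psi, \tag{7}$$

*and*

$$c\,\Omega\le P_f\le\mathbb E\min\{1,\ \kappa(s+\pi/2)\,w\}. \tag{8}$$

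*Moreover, if $\rho>0$, then $\Psi$ is at most the right side of (2) for every $\gamma>0$.*

**Proof.** For $\chi\in\{0,1\}$, say that an index $i\in\Lambda$ *fails* if $|x_i+\chi(Hx)_i|\le M$. Let $F_\chi$ be the event that some index fails, so that $P_f=P(F_1)$. Steps 1 and 2 give the basic estimates. Step 3 compares $P(F_0)$ with $\Psi$, and Steps 4 to 6 compare $P(F_1)$ with $P(F_0)$.

**Step 1: preliminaries.** Fix $\Lambda$ with $w>0$. Let $t_0$ be the median of $M$, and define $a$ by $q(a)=1/2$. The S-inequality gives

$$P(M\le tt_0\mid\Lambda)\le1-q(at)\quad(t\le1),\qquad P(M>tt_0\mid\Lambda)\le q(at)\quad(t\ge1).$$

The second bound gives $w\le Ct_0$, and Markov's inequality gives $t_0\le2w$. Therefore, for $t\ge0$ and $p\ge1$,

$$P(M\le t\mid\Lambda)\le Ct/w,\qquad \mathbb E[M^p\mid\Lambda]^{1/p}\le C\sqrt p\,w. \tag{9}$$

Let $w_i=\mathbb E[N(x^{(i)})\mid\Lambda]$. By Jensen's inequality, deleting coordinates of $x$ cannot increase the mean of $N(x)$. Hence $w_i\le w\le w_i+w_l$ for $i\ne l$, and so $w_i\ge w/2$ for all but at most one $i$. Applying the argument for (9) to each $N(x^{(i)})$, and then integrating, gives for all $t,\alpha>0$

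$$P(W\le t\mid\Lambda)\le\frac{Ct}{w}+\frac1s,\qquad \mathbb E[e^{-\alpha sW}\mid\Lambda]\le\frac{C}{\alpha sw}+\frac1s. \tag{10}$$

In particular $P(W>cw\mid\Lambda)\ge1/4$. Since also $\mathbb E[W\mid\Lambda]\le w$, (4) yields

$$c\,\Omega\le\Psi\le\Omega. \tag{11}$$

Next we use the randomness of the positions. Select one term and condition on all the others. Its position $i$ is uniform among $m-s+1>s$ free indices and is independent of its amplitude. Let $U$ be the maximum of $|(Hx^{(i)})_j|$ over the free indices $j$. This number depends only on the other terms. Call $i$ *dominant* if $|(Hx^{(i)})_i|>N(x^{(i)})$. Two facts follow.

- **(A)** With conditional probability at least $1/2$, the position misses a fixed maximizer, and then $N(x^{(i)})=U$.
- **(B)** The position is dominant with conditional probability at most $1/s$, since it must then be the unique maximizer.

Unconditionally, $N(x^{(i)})$ has the law of $W$.

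**Step 2: bounds valid for all $s$.** Fix $\Lambda$ and $i\in\Lambda$. The vector $\Phi_\Lambda^*\varphi_i$ has norm at least one. Let $e$ be its direction and decompose $x=\xi e+x^\perp$ orthogonally. Then $|z_i|\ge|\xi|$ and $N(e)\le\sqrt\beta\le w/\kappa$. So $|z_i|\le M$ implies

$$(1-w/\kappa)|\xi|\le N(x^\perp).$$

The variables $\xi$ and $x^\perp$ are independent, and $N(x^\perp)$ has mean at most $w$. A union bound gives $(1-w/\kappa)P(F_1\mid\Lambda)\le\kappa sw$, which also holds trivially when $w\ge\kappa$. Thus $P(F_1\mid\Lambda)\le\kappa sw+w/\kappa$. This proves the upper bound in (8).

For a first lower bound, select a term and suppose that the event in (A) occurs. Then $v=(Hx^{(i)})_i$ satisfies $|v|\le U$. If $x_iv\le0$ and $|x_i|\le U/2$, then

$$|z_i|=\big||v|-|x_i|\big|\le U-|x_i|\le M.$$

Consequently

$$P_f\ge\tfrac14\,\mathbb E[1-q(U/2)]\ge c\,\mathbb E\min\{1,W\}\ge c\,\Psi/s. \tag{12}$$

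For the last assertion of the theorem, put $t=\gamma\sqrt\beta/\rho$. We have

$$g(W)\le s(1-q(t))+\mathbf 1\{W>t\},\qquad P(W>t\mid\Lambda)\le(m-s)\,q(\gamma/\rho).$$

The function $\beta\mapsto1-q(\gamma\sqrt\beta/\rho)$ is concave, so Jensen's inequality bounds $\Psi$ by the right side of (2).

By (11) and (12), the theorem is now proved for bounded $s$. From here on, $s$ exceeds a large absolute constant.

**Step 3: the smallest coefficient.** We show that

$$|P(F_0)-\Psi|\le C\,\frac{\ln^{3/2}s}{s}\,\Omega. \tag{13}$$

We work conditionally on $\Lambda$. Supports with $w=0$ contribute nothing, so assume $w>0$.

The variables $-\ln q(|x_i|)$ are independent standard exponentials. By lack of memory, $x$ can be generated as follows. Draw independently a variable $R$ with distribution function $g$, a uniform index $\iota\in\Lambda$, and a standard Gaussian vector $\xi$ on $\Lambda$. Give $x$ the signs of $\xi$, and define its moduli by

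$$|x_\iota|=R,\qquad q(|x_i|)=q(R)\,q(|\xi_i|)\quad(i\ne\iota).$$

Then $F_0=\{R\le M\}$. In this step we realize $W$ as $N(\xi^{(\iota)})$. It is independent of $R$, so $P(R\le W)=\mathbb E\,g(W)$.

Convexity of $-\ln q$ gives $|\xi_i|\le|x_i|\le|\xi_i|+R$ for $i\ne\iota$. Therefore

$$|M-W|\le RZ,\qquad Z=N\big((c_i\operatorname{sgn}\xi_i)_{i\in\Lambda}\big),$$

where the $c_i\in[0,1]$ are independent of the signs. The contraction principle, the identity $\mathbb E[\xi\mid\operatorname{sgn}\xi]=\kappa\operatorname{sgn}\xi$, and (9) give

$$\|Z\|_{L^p}\le\|N(\operatorname{sgn}\xi)\|_{L^p}\le\kappa^{-1}\|N(\xi)\|_{L^p}\le C_0\sqrt p\,w$$

for an absolute constant $C_0\ge1$. Take $p=\ln s$ and $\eta=\max\{1/s,\ eC_0\sqrt p\,w\}$.

Suppose first that $\eta\le1/2$. Markov's inequality gives

$$P(Z>\eta)\le\Big(\frac{C_0\sqrt p\,w}{\eta}\Big)^p\le e^{1-p}\,\frac{C_0\sqrt p\,w}{\eta}\le\frac{C\sqrt p}{s}\min\{1,sw\}.$$

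When $Z\le\eta$, the events $\{R\le M\}$ and $\{R\le W\}$ can differ only if $|W-R|\le\eta R$. This confines $R$ to an interval of length at most $3\eta W$ lying above $2W/3$. By (4), (10) and $w\le1$, the probability of this is at most

$$3\eta\,\mathbb E\big[sWe^{-\kappa sW/3}\big]\le C\eta\min\Big\{sw,\frac1{sw}\Big\}\le\frac{C\sqrt p}{s}\min\{1,sw\}.$$

Suppose now that $\eta>1/2$. Then $w\ge c/\sqrt p$ and $\min\{1,sw\}=1$. For $t=p/(\kappa s)$ we have $P(R>t)\le1/s$. By (9) and (10), both $P(R>M)$ and $P(R>W)$ are at most $2/s+Ct/w\le Cp^{3/2}/s$.

Averaging over $\Lambda$ proves (13).

**Step 4: two exceptional events.** Put

$$n=\lceil128\ln s\rceil,\qquad \delta_0=8n/s\le1 .$$

Let $\delta$ be the $(n+1)$-th smallest modulus among the $s$ amplitudes. Let $\delta_i\ge\delta$ be the same order statistic with $x_i$ omitted.

Among $s-1$ amplitudes, the expected number of moduli below $\delta_0$ is at least $2n$. Chernoff's bound gives $P(\delta_i>\delta_0)\le e^{-n/4}\le s^{-4}$. By Cauchy–Schwarz,

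$$\mathbb E\big[\|x^{(i)}\|_1\mathbf 1\{\delta_i>\delta_0\}\big]\le1/s .$$

Fix $\Lambda$. If $b\ge1/s$, then $P(\delta>\delta_0)\le\min\{1,sb\}/s$. If $b<1/s$, put $v=\chi(Hx^{(i)})_i$, so that $|v|\le\|x^{(i)}\|_1$. Failure of $i$ implies

$$|x_i+v|\le b\|x\|_1\le b\big(2\|x^{(i)}\|_1+|x_i+v|\big),$$

and hence $|x_i+v|\le4b\|x^{(i)}\|_1$. Integrating first over $x_i$ and then summing over $i$ gives $P(F_\chi,\ \delta>\delta_0\mid\Lambda)\le4b$. By (6), the two cases together give

$$P(F_\chi,\ \delta>\delta_0)\le C\,\Omega/s. \tag{14}$$

The second exceptional event is that a large coefficient is cancelled:

$$D=\big\{\exists\, i\in\Lambda:\ |z_i|\le M\le\min\{|x_i|/4,\ \delta_0\}\big\}.$$

Suppose that such an index $i$ is not dominant. Since $(Hx^{(i)})_i=z_i-x_i$,

$$\tfrac34|x_i|\le|z_i-x_i|\le N(x^{(i)})\le M+b|x_i|\le(\tfrac14+b)|x_i|.$$

Thus $b\ge1/2$ and $M\le\delta_0$. By (6) and (9), this has probability at most $C\delta_0P(b\ge1/2)\le C\delta_0\Omega$.

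Suppose instead that $i$ is dominant. Then $|z_i-x_i|=U$, and so $|z_i|\le\min\{U,\delta_0\}$. Given the other terms and the position, this restricts $x_i$ to an interval of length $2\min\{U,\delta_0\}$. Use (B), sum over the $s$ terms, and then use (A) and Jensen's inequality. The resulting probability is at most

$$\mathbb E\min\{U,\delta_0\}\le2\,\mathbb E\min\{W,\delta_0\}\le2\,\mathbb E\min\{w,\delta_0\}\le2\delta_0\Omega .$$

Altogether,

$$P(D)\le C\delta_0\,\Omega. \tag{15}$$

**Step 5: conditioning on the large coefficients.** Let $\Gamma$ be the set of positions of the $n$ smallest moduli, and let $B=\Lambda\setminus\Gamma$. Let $\mathcal F$ be generated by $B$ and $x_B$, the restriction of $x$ to $B$. Then $\delta$ is $\mathcal F$-measurable. In this step we assume $\delta\le\delta_0$.

Given $\mathcal F$, the set $\Gamma$ is a uniform $n$-subset of $B^c$. Its amplitudes are independent of each other and of their positions, and each is a standard Gaussian conditioned on $[-\delta,\delta]$. On that interval their density lies between $e^{-\delta^2/2}/(2\delta)$ and $e^{\delta^2/2}/(2\delta)$. Define

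$$u=Hx_B,\qquad V=\max_{j\notin B}|u_j|,\qquad \varepsilon=\sum_{i\in\Gamma}\max_{j\notin B}|H_{ij}|\le n .$$

Let $J$ be the event that the first index outside $B$ attaining $V$ is not in $\Gamma$. Then $P(J^c\mid\mathcal F)\le n/s$. Both $\varepsilon$ and $J$ are determined by $\mathcal F$ and $\Gamma$.

For $j\notin B$ we have $|(Hx)_j-u_j|\le\delta\varepsilon$. Hence $M\le V+\delta\varepsilon$ always, and $M\ge V-\delta\varepsilon$ on $J$. For $i\in\Gamma$ it follows that

$$\begin{aligned}
i\text{ fails}&\ \Longrightarrow\ |x_i+\chi u_i|\le V+2\delta\varepsilon,\\
J\text{ holds and }|x_i+\chi u_i|\le V-2\delta\varepsilon&\ \Longrightarrow\ i\text{ fails}.
\end{aligned}\tag{16}$$

So $\chi$ shifts the window of failing amplitudes but hardly changes its length.

Let $h(t)=1-(1-\min\{1,t\})^n$ for $t\ge0$. This function is concave and $n$-Lipschitz. Put $\theta=h(V/\delta)$. We claim that, for both values of $\chi$,

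$$|P(F_\chi\mid\mathcal F)-\theta|\le P(D\mid\mathcal F)+\frac{Cn}{s}\,\theta+Cn\,\mathbb E[\varepsilon\mid\mathcal F]\,\mathbf 1\{V\le2n\delta\}. \tag{17}$$

When $V\le2n\delta$, the last term covers the event $\varepsilon>1/64$ by Markov's inequality. In the first two cases below we may therefore assume $\varepsilon\le1/64$.

*Case $V\le\delta/8$.* Here $M\le\delta/4$. An index in $B$ cannot fail if $\chi=0$, and can fail only on $D$ if $\chi=1$. Since $|u_i|\le V$ for $i\in\Gamma$, the windows in (16) lie inside $[-\delta,\delta]$. Given $\mathcal F$ and $\Gamma$, the amplitudes fall in their windows independently. The probability that some index of $\Gamma$ fails is therefore at most $e^{\delta^2/2}(\theta+2n\varepsilon)$. On $J$ it is at least $e^{-\delta^2/2}(\theta-2n\varepsilon)$. Averaging over $\Gamma$ and using $\delta^2\le8n/s$ gives (17).

*Case $\delta/8<V\le2n\delta$.* Here $\theta\ge1-(7/8)^n\ge1-1/s$. Suppose that $i\in\Gamma$ satisfies $\chi u_ix_i\le0$ and $\delta/32\le|x_i|\le\delta/16$. Then

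$$|x_i+\chi u_i|\le\max\{V-\delta/32,\ \delta/16\}\le V-2\delta\varepsilon,$$

so $i$ fails on $J$. Each index of $\Gamma$ meets these conditions independently, with probability at least $1/128$. On $J$, the event $F_\chi$ thus has probability at least $1-e^{-n/128}\ge1-1/s$. This gives (17).

*Case $V>2n\delta$.* Here $\theta=1$. On $J$ we have $M>n\delta$, so $F_0$ occurs. Suppose that $J$ occurs and $F_1$ does not. Then every $i\in\Gamma$ satisfies

$$|z_i|>n\delta\ge\Big|\sum_{l\in\Gamma}\langle\varphi_i,\varphi_l\rangle x_l\Big|=|z_i-u_i|,$$

so $z_i$ and $u_i$ have the same sign. The probability that $x_iu_i>0$ for all $i\in\Gamma$ is at most $2^{-n}$. Otherwise, almost surely some $i\in\Gamma$ has $x_iz_i<0$, and then

$$|(Hx^{(i)})_i|=|z_i|+|x_i|>M+|x_i|\ge N(x^{(i)}).$$

That index is dominant. The amplitudes alone determine which terms belong to $\Gamma$, so (B) applies to each of these terms conditionally on $\mathcal F$. Hence $P(F_\chi^c\mid\mathcal F)\le2n/s+2^{-n}$, which completes the proof of (17).

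**Step 6: averaging.** Condition on $\mathcal F$ and on the position $i$ of one term of $\Gamma$. If $\max_{j\notin B}|H_{ij}|$ is positive, it is attained at some $j\ne i$, and this $j$ lies outside $\Lambda$ with probability at least $1/2$. Therefore $\mathbb E[\varepsilon\mid\mathcal F]\le2n\,\mathbb E[b\mid\mathcal F]$.

If $V\le2n\delta$ and $\delta\le\delta_0$, then $M\le3n\delta_0$. By (6) and (9), the last term of (17) contributes at most

$$Cn^2\,\mathbb E\big[b\,\mathbf 1\{M\le3n\delta_0\}\big]\le Cn^2\,\mathbb E\min\{w,n\delta_0\}\le Cn^3\delta_0\,\Omega .$$

Let $\Theta=\mathbb E[\theta\,\mathbf 1\{\delta\le\delta_0\}]$. Combining (14), (15) and (17),

$$|P(F_\chi)-\Theta|\le\frac{Cn}{s}\,\Theta+\frac{Cn^4}{s}\,\Omega,\qquad\chi=0,1 .$$

By (11) and (13), $P(F_0)\le C\Omega$. Since $s$ is large, the case $\chi=0$ gives $\Theta\le C\Omega$. It follows that $|P(F_1)-P(F_0)|\le Cn^4\Omega/s$.

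Together with (11) and (13), this proves (7). The lower bound in (8) follows from (7) and (11). ∎

## 5. EXAMPLES AND SCALING ANALYSIS

### 5.1. Comparison with the average coherence bound

If the right side of (2) is at most $1/2$, its second term forces $\gamma\ge c\rho\sqrt{\ln m}$. Its first term then shows that the right side of (2) is always at least

$$c\min\{1,\ s\rho\sqrt{\ln m}\}. \tag{18}$$

This can be far from the truth. Take the DCT-Delta dictionary and add a second copy of $\lfloor d^{2/3}\rfloor$ of its atoms. With probability of order $\min\{1,sd^{-1/3}\}$, the support contains a repeated atom without its twin, and then $\beta\ge1$. By (18), the bound (2) tends to zero only if $s=o(d^{1/9})$.

On the other hand, supports that avoid the repeated atoms have $\beta\le2s/d$. So (6) and (8) give

$$P_f\le sd^{-1/3}+C\sqrt{s^3\ln d/d},$$

which tends to zero whenever $s=o((d/\ln d)^{1/3})$.

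The error in (7) is optimal up to its logarithmic factor. Take an orthonormal basis with one atom repeated. Almost surely, failure occurs exactly when $\Lambda$ contains just one of the two copies. Given this event, $W$ is zero with probability $1/s$ and is otherwise a standard Gaussian modulus. Outside this event, $W=0$. Hence

$$\Psi=\frac{s-1}{s}\cdot\frac{s}{s+1}\,P_f=\frac{s-1}{s+1}\,P_f .$$

### 5.2. Incoherent tight frames

For these dictionaries $\Psi$ can be evaluated asymptotically.

**Corollary 3** *Consider dictionaries with $\Phi\Phi^*=(m/d)\,\mathrm{Id}$, $m\ge2d$ and $\max_{i,j}|H_{ij}|=O(d^{-1/2})$. If $d\to\infty$, $s\le m/2$ and $s/\ln m\to\infty$, then*

$$P_f=(1+o(1))\left[1-\exp\left(-2\sqrt{\frac{s^3\ln m}{\pi}\Big(\frac1d-\frac1m\Big)}\right)\right]. \tag{19}$$

**Proof.** Given $\Lambda$ and $\iota$, the vector $Hx^{(\iota)}$ is centered Gaussian with covariances $\sum_{i\in\Lambda\setminus\{\iota\}}H_{ji}H_{il}$. Their means are $(s-1)(H^2)_{jl}/m$, and tightness gives

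$$H^2=(m/d-1)\,\mathrm{Id}+(m/d-2)H .$$

The diagonal means therefore equal $\sigma^2=(s-1)(1/d-1/m)$, and the other means are $o(\sigma^2)$. By Hoeffding's inequality and a union bound, with probability tending to one all covariances are within $O(\sqrt{s\ln m}/d)=o(\sigma^2)$ of their means.

Put $t=\sigma\sqrt{2\ln m}$. A union bound from above, and Slepian's comparison with an equicorrelated vector from below, give $W/t\to1$ in probability. Since $\mathbb EW^2=O(s\ln m/d)=O(t^2)$, the convergence also holds in mean. Concavity gives $|g(W)-g(t)|\le g(t)\,|W/t-1|$, so $\Psi/g(t)\to1$.

Finally, $g(t)/(1-e^{-\kappa st})\to1$ uniformly in $t>0$. For $t\le s^{-1/2}$ this follows from $-\ln q(t)=\kappa t(1+O(t))$, and for larger $t$ both quantities tend to one. Now apply (7). ∎

For the DCT-Delta dictionary, the bracket in (19) is $1-\exp\big(-\sqrt{2s^3\ln(2d)/(\pi d)}\big)$.

### 5.3. The best possible dictionary

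**Theorem 4** *Let $d\ge2$, $m\ge2d$ and $2\le s\le m/2$, and put $\lambda=\sqrt{s^3\ln s/d}$. Every real $d\times m$ dictionary with unit atoms satisfies*

$$P_f\ge c\min\{1,\lambda\},\qquad 1-P_f\le C\big(\lambda^{-1}+s^{-1/2}\big). \tag{20}$$

*Some such dictionary satisfies*

$$P_f\le C\,\frac{\ln m}{\ln d}\,\lambda. \tag{21}$$

**Proof.** For (20) it is enough to show that

$$P\big(sw\ge c\min\{\lambda,\sqrt s\}\big)\ge\max\{c,\ 1-C/s\}. \tag{22}$$

The first claim then follows from (8). The second follows from (7), (10) and $1-\Psi\le\mathbb Ee^{-\kappa sW}$.

Put $\tau=1/(16\sqrt s)$. Call $i$ and $j$ neighbours if $|H_{ij}|>\tau$, and let $E$ be the set of indices that have a neighbour. We use the following sampling fact twice. A fixed set of at least $m/6$ indices meets $\Lambda$ in at least $s/12$ points with probability at least $\max\{1/11,\ 1-C/s\}$. The first bound follows from the mean of the count, and the second from Chebyshev's inequality.

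*Suppose that $|E|>m/6$.* With probability at least $1/12$, the first position lies in $E$ and has a neighbour outside $\Lambda$. In that case $b>\tau$.

Now fix all positions but one, and call the fixed set $\Lambda'$. If the remaining position is in $E$ and $b\le\tau$, then it must be the only index outside $\Lambda'$ with a neighbour in $\Lambda'$. This has probability at most $1/s$. Summing over the terms,

$$\mathbb E\big[|\Lambda\cap E|\,\mathbf 1\{b\le\tau\}\big]\le1 .$$

With the sampling fact, this gives $P(b\le\tau)\le C/s$. Since $w\ge\kappa b$, (22) follows.

*Suppose that $|E|\le m/6$.* Let $\Pi$ be the orthogonal projector onto the row space of $\Phi$, and let $K=\mathrm{Id}-\Pi$. Since $\operatorname{tr}\Pi\le d$, at least $m/3$ indices satisfy $\Pi_{ii}\le3d/(2m)\le3/4$. At least $m/6$ of them lie outside $E$. Let $A$ be the intersection of this last set with $\Lambda$, and let $a=|A|$. By the sampling fact we may assume $a\ge s/12$.

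The $(A,A)$ block of the identity $(\mathrm{Id}+H)K=0$ reads

$$H_{A\Lambda^c}\,\Pi_{\Lambda^cA}=K_{AA}+H_{A\Lambda}K_{\Lambda A}. \tag{23}$$

Let $S$ be any orthogonal projector on $\mathbb R^A$ whose kernel has dimension at most $a/8$. Since $0\preceq K_{AA}\preceq\mathrm{Id}$, we have $\operatorname{tr}(SK_{AA})\ge a/4-a/8$. Moreover,

$$\|H_{A\Lambda}\|_F\,\|K_{\Lambda A}\|_F\le\tau\sqrt{as}\,\sqrt a=\frac a{16},\qquad \|\Pi_{\Lambda^cA}\|_F^2\le\frac{3ad}{2m}.$$

Multiply (23) by $S$, take traces and apply Cauchy–Schwarz. With $v_j=(H_{ij})_{i\in A}$, this gives

$$\max_{j\notin\Lambda}\|Sv_j\|_2\ge\frac{a/16}{\sqrt{3ad/2}}\ge\sigma:=\frac1{20}\sqrt{\frac ad}.$$

We can therefore choose $\ell=\lfloor a/8\rfloor+1$ indices $j\notin\Lambda$ in succession, with each $v_j$ at distance at least $\sigma$ from the span of its predecessors. Given $x_{\Lambda\setminus A}$ and the preceding correlations, each corresponding $z_j$ is Gaussian with standard deviation at least $\sigma$. Hence

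$$P(M\le t\mid\Lambda)\le(1-q(t/\sigma))^\ell .$$

So $M/\sigma$ stochastically dominates the maximum of $\ell$ independent Gaussian moduli. Thus $w\ge c\sigma\sqrt{\ln(\ell+1)}\ge c\lambda/s$, which proves (22).

*Construction.* We may assume that $s^3\le d$ and that $d$ is large, since otherwise $\lambda\ge c$ and (21) is trivial. Put

$$L=\lceil s/\ln s\rceil\le2s,\qquad r=\lceil4\ln m/\ln d\rceil,$$

and choose a prime $p$ between $\frac12\sqrt{d/L}$ and $\sqrt{d/L}$. Then $p\ge d^{1/4}$, so $p^r\ge m$. Also

$$1/p\le C\sqrt{s/(d\ln s)}\le C\lambda .$$

If $r\ge p$, then $r\lambda\ge c$ and (21) is again trivial. So assume $r<p$.

Following [16], take the normalized indicator vectors of the graphs of all polynomials of degree at most $r$ over $\mathbb F_p$. These are $p^{r+1}$ unit vectors in $\mathbb R^{p^2}$. Their pairwise inner products lie in $[0,r/p]$, because two distinct polynomials agree at no more than $r$ points.

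Place $L$ copies of this family in mutually orthogonal subspaces of $\mathbb R^d$. Keep $m$ atoms in all, with at most $2m/L$ from each copy. If $X_l$ is the $\ell_1$ norm of $x$ on the $l$-th copy, then $M\le(r/p)\max_lX_l$.

A standard Gaussian $\xi$ has $\mathbb Ee^{|\xi|}<3$. Comparison with sampling with replacement [12] therefore gives $\mathbb Ee^{X_l}\le(1+4/L)^s\le s^4$. By Jensen's inequality,

$$\mathbb E\max_lX_l\le\ln(Ls^4)\le6\ln s .$$

Thus $\mathbb Ew\le6r\ln s/p\le Cr\lambda/s$, and (8) gives (21). ∎

For $2d\le m\le d^k$, Theorem 4 shows that

$$\inf_\Phi P_f\asymp\min\Big\{1,\sqrt{s^3\ln s/d}\Big\},$$

with constants depending only on $k$. In this range the sparsity scale $(d/\ln m)^{1/3}$ found in [1] is therefore optimal over all dictionaries.

The failure probability certified by (2) is not always optimal. For $m\ge2d$, the Welch bound $\|H\|_F^2\ge m(m-d)/d$ gives $\rho^2\ge s/(2d)$. By (18), no dictionary brings the bound (2) below $c\min\{1,\sqrt{s^3\ln m/d}\}$. When $m$ is polynomial in $d$ and $s=d^{o(1)}$, the dictionary in (21) beats this by an unbounded factor of order $\sqrt{\ln m/\ln s}$.

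## 6. CONCLUSION AND FUTURE PLANS

For noiseless signals with Gaussian coefficients, uniform supports and $2\le s\le m/2$, the leave-one-out interference determines the failure probability of thresholding in every dictionary, up to a relative error $O(\ln^4s/s)$. This replaces the one-sided bound of [1] by an asymptotic equality. It also leads to the optimal order of the failure probability when $2d\le m\le d^k$ with $k$ fixed.

Some questions remain. We have not optimized the constant in (7), so for moderate $s$ the explicit upper bound in (8) is the usable estimate. We do not know whether the factor $\ln^4s$ can be removed. Finally, when $m$ is superpolynomial in $d$, a factor $\ln m/\ln d$ still separates (20) from (21).
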